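\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Mat}{\langle n,n,n\rangle}
\newcommand{\Op}[1]{\langle n,n\rangle_{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Products of Differential Operators and of Matrices:\\
A Short Proof of Equivalence in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bostan, Chyzak and Le Roux showed that, over a field of characteristic zero,
multiplying $n\times n$ matrices is computationally equivalent to multiplying
linear differential operators of order and degree at most~$n$. We give a short,
self-contained proof. One identity between generating series yields the
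reductions in both directions, for the usual derivation and for Euler's
derivation alike. No fast algorithm for polynomials is needed. The conclusion is
also slightly stronger: each problem is solved by a bounded number of instances
of the other, of size $\bigO(n)$, and $\bigO(n^2)$ further field operations.
\end{abstract}

\noindent\textbf{Keywords:} differential operators, matrix multiplication,
algebraic complexity.

\section{Introduction}

Costs in computer algebra are commonly measured against two basic operations,
the product of polynomials and the product of matrices. Linear differential
operators with polynomial coefficients are stored like bivariate polynomials,
but they compose like linear maps. In characteristic zero, and when order and
degree are balanced, the second aspect determines the cost of their product.

Van der Hoeven~\cite{vdH02} reduced that product to a constant number of matrix
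products. Bostan, Chyzak and Le Roux~\cite[\S3]{BCL08} proved the converse,
through a chain of three reductions: from general matrices to triangular ones,
from these to operators in $\theta=X\,d/dX$, and from these to operators in
$\partial=d/dX$. The second link rests on fast multipoint evaluation and
interpolation, the third on fast conversions to and from falling factorials.
Benoit, Bostan and van der Hoeven~\cite{BBH12} extended the upper bound to
unbalanced operators, and refer to~\cite{BCL08} for the converse. We know of no
other proof of it.

The purpose of this note is to replace the chain by one construction. An
operator is turned into a matrix by multiplying its symbol by an exponential,
and a matrix is turned into an operator by dividing by the same exponential
(\S\ref{sec:symbols}). Both directions of the equivalence follow, for $\partial$
and $\theta$ at once (\S\ref{sec:equiv}, Theorem~\ref{thm:main}). The
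divide-and-conquer algorithms of the earlier proof are no longer needed, and
their cost disappears from the statement, as Table~\ref{tab:compare} shows.

Throughout, $\bK$ is a field of characteristic zero and $D$ stands for either
$\partial$ or~$\theta$. The algebra $\bK[X]\langle D\rangle$ is defined by the
rule $\partial X=X\partial+1$, resp.\ $\theta X=X(\theta+1)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c|c}
Reduction & Tools in~\cite{BCL08} & Overhead in~\cite{BCL08} & Here\\
\hline
matrices to $\theta$ & triangular matrices, fast evaluation and interpolation
 & $\bigO(n\,\sM(n)\log n)$ & $\bigO(n^2)$\\
matrices to $\partial$ & the same, then falling factorials
 & $\bigO(n\,\sM(n)\log n)$ & $\bigO(n^2)$\\
$\partial$ to $\theta$ and back & falling factorials, Laurent coefficients, shifts
 & $\bigO(n\,\sM(n)\log n)$ & $\bigO(n^2)$
\end{tabular}
\caption{\label{tab:compare}Operations spent outside a bounded number of calls
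to the target problem, in characteristic zero. $\sM(n)$ is the cost of a
polynomial product in degree~$n$.}
\end{table}

\paragraph*{Borrowed ideas}
Multiplying operators through their action on a space of functions is van der
Hoeven's method. For $D=\partial$, Identity~\eqref{eq:key} below is classical:
Di~Bucchianico and Loeb~\cite[Eq.~(3)]{DL95} attribute it to Kurbanov and
Maksimov, and the underlying expansion to Pincherle and Amaldi. Read diagonal by
diagonal, it is what Algorithms \textsf{Eval} and \textsf{Interpol}
of~\cite[\S4.2]{BCL08} compute, although that paper does not use them for the
converse. Merkulov~\cite[\S7]{Mer00} observed that the series $X^iY^je^{-XY}/j!$,
taken as symbols, multiply like matrix units. What we add is the use of their
truncations as a reduction, the treatment of~$\theta$ at the ordinary point
$X=1$ instead of the singular point $X=0$, and the removal of the resulting
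change of basis by a second operator product.

\paragraph*{Problems and reductions}
An operator is given in the canonical form $\sum_jp_j(X)D^j$. It has bidegree at
most $(d,r)$ if the $p_j$ have degree at most~$d$ and its order, that is, its
degree in~$D$, is at most~$r$. Following~\cite{BCL08}, we write $\Op{D}$ for the
problem of multiplying two operators of bidegree at most $(n,n)$, and $\Mat$ for
that of multiplying two $n\times n$ matrices. Rows and columns are numbered
from~$0$.

We count arithmetic operations in~$\bK$ (``ops''), including those that produce
constants. A problem \emph{reduces} to another if its instances of size~$n$ can
be solved with a bounded number of instances of the other, of size $\bigO(n)$,
and $\bigO(n^2)$ ops. This relation is transitive. Bounds on the costs of
$\Op{D}$ and $\Mat$ are denoted by $\sC_D(n)$ and $\MM(n)$. As in~\cite{BCL08},
any such bound~$\mathsf F$ is assumed nondecreasing, with
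$\mathsf F(cn)\in\bigO(\mathsf F(n))$ for each fixed~$c$.

\paragraph*{Commutative tools}
We need two operations on commutative polynomials, the shift and the product.
Both are well known to take softly quadratic time, and this would suffice to
compare exponents. The next lemma charges them to the problems under study
instead. The two matrix factorizations in its proof are known: see~\cite{ASU75}
for the first, and~\cite{BS05,Kuz15} for the second.

\begin{lemma}\label{lem:comm}
For $f,g\in\bK[X,Y]$ of degree at most~$n$ in each variable, computing the
shifts $f(X\pm1,Y)$ and the product $fg$ reduces to each of $\Mat$,
$\Op{\partial}$ and $\Op{\theta}$.
\end{lemma}

\begin{proof}
Each of the three problems can multiply a lower-triangular Toeplitz matrix by an
arbitrary matrix. For operators, this is because
$h(X)\cdot\sum_jp_jD^j=\sum_j(hp_j)D^j$. Reversals and transpositions extend
this to upper-triangular Toeplitz matrices and to products on the right. The
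inverse of an invertible triangular Toeplitz matrix has the same shape and is
found in $\bigO(n^2)$ ops. So it is enough to express both tasks through
invertible matrices that are diagonal or triangular Toeplitz.

Let $F,G$ be the coefficient matrices of $f,g$, padded to size $2n+1$. A shift
multiplies $F$ by the matrix with entries
$\binom ji=\frac1{i!}\cdot\frac1{(j-i)!}\cdot j!$ for $i\le j$, or by its
inverse, and this has the required form. Next, let $V=(2^{ij})_{0\le i,j\le2n}$,
so that $VFV$ is the table of values $f(2^i,2^j)$. Put
$c_k=\prod_{s=1}^k(2^s-1)$. Counting the $i\times j$ matrices over
$\mathbb F_2$ by their rank~$k$ (choose a kernel, an image and an isomorphism)
gives
\[
2^{ij}=\sum_{k=0}^{\min(i,j)}
\frac{c_i}{c_{i-k}}\cdot\frac{2^{k(k-1)/2}}{c_k}\cdot\frac{c_j}{c_{j-k}}.
\]
Hence $V=\Delta T\Gamma T^{\top}\Delta$, with $\Delta,\Gamma$ invertible and
diagonal, and $T=(1/c_{i-k})_{i\ge k}$ unit triangular Toeplitz. The coefficient
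matrix of $fg$ is $V^{-1}EV^{-1}$, where $E$ is the entrywise product of $VFV$
and $VGV$.
\end{proof}

\section{Symbols and matrices}\label{sec:symbols}

Set
\[
t=X,\quad u=t\quad\text{if }D=\partial;
\qquad\qquad
t=X-1,\quad u=\log(1+t)\quad\text{if }D=\theta .
\]
Operators act on $\bK[[t]]$, with $D$ acting as $d/dt$, resp.\ $(1+t)\,d/dt$. In
both cases $u\equiv t\bmod t^2$ and $D=d/du$. Write $I_m=t^m\bK[[t]]$. An
operator of order at most~$r$ maps $I_{m+r}$ into~$I_m$.

The \emph{symbol} of $P=\sum_jp_jD^j$ is $\sigma_P=\sum_jp_jY^j$, expanded as an
element of $\bK[t,Y]$. It differs from the canonical form by at most a shift.
Since $D(e^{uY})=Ye^{uY}$, applying $P$ to $e^{uY}=\sum_ju^jY^j/j!$ gives
\begin{equation}\label{eq:key}
\sum_{j\ge0}P(u^j)\,\frac{Y^j}{j!}=\sigma_P\,e^{uY}
\qquad\text{in }\bK[[t,Y]].
\end{equation}
The coefficient of $t^i$ in $e^{uY}$ is $Y^i/i!$, resp.\
$Y(Y-1)\cdots(Y-i+1)/i!$. Therefore $e^{\pm uY}\bmod t^m$ are polynomials of
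degree less than~$m$ in~$Y$, and can be written down in $\bigO(m^2)$ ops.

Let $[P]_{a,b}$ be the $a\times b$ matrix whose $(i,j)$ entry is the coefficient
of $t^i$ in $P(u^j)$.

\begin{lemma}\label{lem:convert}
Let $a$, $b$ and the bidegree of~$P$ be in $\bigO(n)$. Then $[P]_{a,b}$ is
computed from~$P$ by one shift and one commutative product in degree $\bigO(n)$,
and $\bigO(n^2)$ ops. If $P$ has bidegree at most $(a-1,b-1)$, it is recovered
from $[P]_{a,b}$ by the same means.
\end{lemma}

\begin{proof}
By~\eqref{eq:key}, $[P]_{a,b}$ is the coefficient matrix of
$\sigma_Pe^{uY}\bmod(t^a,Y^b)$, with column~$j$ multiplied by~$j!$. Multiplying
this polynomial by $e^{-uY}$ gives back $\sigma_P\bmod(t^a,Y^b)$.
\end{proof}

The matrix $U_m=[1]_{m,m}$ is unit lower triangular. It expresses the basis
$(u^j)_{j<m}$ of $\bK[[t]]/I_m$ in the basis $(t^i)_{i<m}$, and it is the
identity when $D=\partial$. By~\eqref{eq:key}, it can be read from
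$e^{uY}\bmod t^m$ in $\bigO(m^2)$ ops.

\begin{lemma}\label{lem:product}
Let $A,B$ be operators with $B(I_b)\subseteq I_a$. Then, for every~$c$,
\[
[BA]_{a,c}=[B]_{a,b}\;U_b^{-1}\;[A]_{b,c}.
\]
\end{lemma}

\begin{proof}
Column~$j$ of $U_b^{-1}[A]_{b,c}$ lists the scalars $\lambda_k$ such that
$A(u^j)\equiv\sum_{k<b}\lambda_ku^k$ modulo~$I_b$. Applying~$B$ gives
$BA(u^j)\equiv\sum_{k<b}\lambda_kB(u^k)$ modulo~$I_a$.
\end{proof}

\section{Equivalence of the three problems}\label{sec:equiv}

Each reduction is now a reading of Lemma~\ref{lem:product}. We first compute
its left side from its right side, and then do the opposite.

\subsection{Product in $\bK[X]\langle D\rangle$ reduces to matrix product}

\begin{proposition}\label{prop:forward}
$\Op{D}$ reduces to $\Mat$.
\end{proposition}

\begin{proof}
Let $A,B$ have bidegree at most $(n,n)$, and take $a=c=2n+1$ and $b=3n+1$. Then
$B(I_b)\subseteq I_a$, so Lemma~\ref{lem:product} gives $[BA]_{a,a}$ from
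$[B]_{a,b}$, $U_b^{-1}$ and $[A]_{b,a}$ in two matrix products. Since $BA$ has
bidegree at most $(2n,2n)$, Lemmas~\ref{lem:comm} and~\ref{lem:convert} cover
the conversions of $A$ and $B$ and the recovery of~$BA$.

It remains to build $U_b^{-1}$ when $D=\theta$. Its entry $v_{k,l}$ is the
coefficient of $u^k$ in $t^l=(e^u-1)^l$. Its first row and column are
$(1,0,\dots,0)$. The relation $D(t^l)=l\,(t^l+t^{l-1})$ gives
$(k+1)\,v_{k+1,l}=l\,(v_{k,l}+v_{k,l-1})$ for $l\ge1$, which fills in the rest
in $\bigO(n^2)$ ops.
\end{proof}

\subsection{Matrix product reduces to product in $\bK[X]\langle D\rangle$}

To an $n\times n$ matrix~$M$ we attach the operator $P_M$ whose symbol is
\begin{equation}\label{eq:lift}
\Bigl(e^{-uY}\sum_{i,j<n}M_{i,j}\,t^i\,\frac{Y^j}{j!}\Bigr)\bmod t^n .
\end{equation}
Note that we truncate in~$t$ only. Still, $P_M$ has bidegree at most
$(n-1,2n-2)$, because $e^{-uY}\bmod t^n$ has degree less than~$n$ in~$Y$.

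\begin{lemma}\label{lem:lift}
For all $n\times n$ matrices $M,N$, one has $[P_MP_N]_{n,n}=M\,U_n^{-1}N$.
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:lift} by $e^{uY}$ and compare with~\eqref{eq:key}. Modulo
$t^n$, this shows that
\[
P_M(u^j)\equiv\sum_{i<n}M_{i,j}\,t^i\quad\text{for }j<n,
\qquad
P_M(u^j)\equiv0\quad\text{for }j\ge n.
\]
The first congruence says that $[P_M]_{n,n}=M$, and likewise $[P_N]_{n,n}=N$.
The second implies $P_M(I_n)\subseteq I_n$: indeed $I_n$ is spanned by
$u^n,\dots,u^{3n-1}$ and~$I_{3n}$, and $P_M$ has order less than~$2n$. Now apply
Lemma~\ref{lem:product} with $a=b=c=n$.
\end{proof}

Write $U=U_n$ and $M\star N=MU^{-1}N$. By Lemma~\ref{lem:lift} and
Eq.~\eqref{eq:key}, the algorithm in Fig.~\ref{fig:star} computes $M\star N$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.82\textwidth}
\begin{center}$\mathsf{Star}_D(M,N)$\end{center}
\textbf{Input:} $M,N\in\bK^{n\times n}$.\\
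\textbf{Output:} $M\star N$, which is $MN$ when $D=\partial$.\\[1mm]
1. Form $P_M$ and $P_N$ by Eq.~\eqref{eq:lift}.\\
2. Compute $C=P_MP_N$ in $\bK[X]\langle D\rangle$.\\
3. Return the coefficients of $t^iY^j/j!$ in $\sigma_C\,e^{uY}$, for
$0\le i,j<n$.
\end{minipage}}
\caption{\label{fig:star}Product of matrices through a product of operators.}
\end{figure}

\begin{proposition}\label{prop:converse}
$\Mat$ reduces to $\Op{D}$.
\end{proposition}

\begin{proof}
Step~2 of $\mathsf{Star}_D$ is an instance of $\langle2n,2n\rangle_D$. Steps 1
and~3 take three commutative products and at most three shifts in degree
$\bigO(n)$, plus $\bigO(n^2)$ ops. By Lemma~\ref{lem:comm}, computing~$\star$
thus reduces to $\Op{D}$. This settles the case $D=\partial$.

For $D=\theta$, a second call cancels the factor~$U^{-1}$. Let $J$ be the
$n\times n$ matrix with ones on the antidiagonal and zeros elsewhere, and let
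$H=U^{\top}JU$. The entry $H_{i,j}=\sum_kU_{k,i}\,U_{n-1-k,j}$ is the coefficient
of $t^{n-1}$ in $u^iu^j$. It equals $U_{n-1,i+j}$ if $i+j<n$ and $0$ otherwise,
so $H$ is copied from the last row of~$U$. Now
$H\star M^{\top}=U^{\top}JM^{\top}=(MJU)^{\top}$, and therefore
\[
\bigl(H\star M^{\top}\bigr)^{\top}\star(JN)=MJU\,U^{-1}JN=MN.\qedhere
\]
\end{proof}

Propositions \ref{prop:forward} and~\ref{prop:converse} combine, by
transitivity, into the main result.

\begin{theorem}\label{thm:main}
Over a field of characteristic zero, the problems $\Mat$, $\Op{\partial}$ and
$\Op{\theta}$ reduce to one another. Hence, if one of them has the cost bound
$\mathsf F(n)$, the other two can be solved in $\bigO(\mathsf F(n)+n^2)$ ops. In
particular, for some constant $K>0$ one can take
\[
\MM(n)\le K\bigl(\sC_\theta(n)+n^2\bigr).
\]
\end{theorem}

As $\sM(n)\ge n$, this contains the bound
$\MM(n)\le K(\sC_\theta(n)+n\,\sM(n)\log n)$ of~\cite[Th.~1]{BCL08}. It also
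contains both inequalities of~\cite[Th.~2]{BCL08} in characteristic zero.

\subsection{Comparison with the earlier proof}

The proof in~\cite{BCL08} lets operators in~$\theta$ act on the powers of~$X$.
Their matrices are then triangular, which forces an intermediate problem. Their
entries are values of polynomials at consecutive integers, which calls for fast
multipoint evaluation and interpolation. That part of the argument is brief once
these algorithms are granted, but they bring in subproduct trees and fast
division, and $\partial$ then needs a separate conversion theorem.

At an ordinary point, every matrix comes from an operator, by the closed
formula~\eqref{eq:lift}. The only subroutines left are the commutative shift and
product. Evaluation at points survives only inside Lemma~\ref{lem:comm}, where
it is an explicit factorization. No step of the proof is recursive, and no
operator is ever converted between $\partial$ and~$\theta$.

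The identity also shortens~\cite[\S4.2]{BCL08}. For $D=\partial$,
Lemma~\ref{lem:convert} yields the interpolation theorem~\cite[Th.~4]{BCL08},
which is obtained there from a decomposition by weights and Lagrange
interpolation. Moreover $U_b$ is the identity, so the central step of
Proposition~\ref{prop:forward} is one product of a $(2n+1)\times(3n+1)$ matrix by
a $(3n+1)\times(2n+1)$ matrix, the same as in Algorithm \textsf{MulWeyl}.

\section{Conclusions}

Like the original reductions, ours carry over to characteristic $p>cn$, for a
suitable constant~$c$, given an element $q\in\bK$ of multiplicative order at
least $p-1$. Indeed, the correctness of the algorithms of \S\ref{sec:equiv}
amounts to polynomial identities in the input coefficients over
$\mathbb Z[1/(3n)!]$. The count in Lemma~\ref{lem:comm} holds with any prime in
place of~$2$, hence identically, and so $2$ may be replaced by~$q$.

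We have not revisited the results of~\cite{BCL08} that concern small
characteristic, namely that case of its Theorem~2 and the algorithm of its~\S5.
Nor have we tried to minimize the number of calls, which Lemma~\ref{lem:comm}
increases by a constant factor. In an implementation, the commutative steps
would be left to a polynomial library.

\end{document}
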